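\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Exp}{Exp}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{A sharp condition for curvature-free acceleration of\\ Riemannian Newton methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riemannian descent methods have guarantees that do not involve curvature, while the usual accelerated methods pay for it.
We determine, up to logarithmic factors, the best curvature-free oracle complexity for a family of classes of geodesically convex functions with a bounded initial sublevel set.
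Each class is given by a concave modulus $\omega$: along unit-speed geodesics, the second covariant derivative of the gradient is at most $\omega$ of the second derivative of the function.
Constant moduli cover Lipschitz Hessians, and linear moduli give a Riemannian form of quasi-self-concordance.

For $\omega(y)=My^{(p-3)/(p-2)}$, regularised Newton is a descent method of order $p$, and the descent rate is $k^{-(p-1)}$.
We show that this exponent cannot be improved uniformly over manifolds when $3\le p\le4$, and that the optimal curvature-free exponent is $3(p-2)/2$ when $p>4$.
For $\omega(y)=My$ and a sublevel set of radius $D$, the complexity drops from $MD$ to $(MD)^{2/3}$.
The upper bounds are attained by a monotone Newton method with a line search, on any complete manifold.
The lower bounds hold for randomised algorithms, on a hyperbolic plane whose curvature depends on the parameters.
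\end{abstract}

\section{Introduction}

We consider the minimisation of a geodesically convex ($g$-convex) function $f$ over a Riemannian manifold $\calM$.
Srinivasan and Wilson \cite{sw} observed that descent methods of order $p$ converge at the rate $k^{-(p-1)}$ with constants that do not involve the curvature of $\calM$.
Their examples include the cubic-regularised Newton method of \cite{abbc}, for which $p=3$.
Their accelerated guarantees, like others for Nesterov-type schemes \cite{as,ky}, do depend on curvature.
They closed by asking whether proximal and higher-order methods can be accelerated.
Accelerated proximal methods are given in \cite{js,mp}, and Han \cite{han} recently accelerated higher-order methods on Hadamard manifolds, again with curvature in the bounds.
Some such dependence is necessary for first-order methods \cite{hm,cb22,cb23}, and its exact form is now known for Lipschitz functions \cite{c26,wu}.
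Han also showed that it is necessary for deterministic higher-order methods on strongly $g$-convex functions with a Lipschitz derivative of any fixed order.
Curvature-free acceleration is known under horospherical convexity \cite{ck,han}, which is stronger than $g$-convexity.

This leaves open whether the two features studied in \cite{sw}, acceleration and independence of curvature, can be combined under ordinary $g$-convexity.
We show that they can, and we locate the point at which this becomes possible.
We work with functions that satisfy, along unit-speed geodesics $\gamma$,
\begin{equation}\label{eq:reg}
\bigl\|D_t^2\grad f(\gamma(t))\bigr\|\le\omega\bigl((f\circ\gamma)''(t)\bigr)
\end{equation}
on an initial sublevel set of radius at most $D$.
For every concave modulus $\omega$, we prove that the number of oracle calls needed to reach accuracy $\eps$, in the worst case over complete manifolds, is up to logarithmic factors
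\begin{equation}\label{eq:N}
\calN(\eps)=\min_{z\ge1}\ \max\left\{z,\ \Bigl(\frac{\Omega_\eps(z)^2}{z}\Bigr)^{1/3}\right\},
\qquad
\Omega_\eps(z)=\frac{D^3}{\eps}\,\omega\Bigl(\frac{z\eps}{D^2}\Bigr).
\end{equation}
The upper bound is Theorem~\ref{thm:upper} and the lower bound is Theorem~\ref{thm:lower}.
For $\omega(y)=My^{(p-3)/(p-2)}$ and $Q=M^{p-2}D^p/\eps$, they give the following complexities, with logarithms omitted.
\begin{center}
\begin{tabular}{lcc}
\hline
Order & Descent methods & Optimal curvature-free\\
\hline
$3\le p\le4$ & $Q^{1/(p-1)}$ & $Q^{1/(p-1)}$\\
$4<p<\infty$ & $Q^{1/(p-1)}$ & $Q^{2/(3p-6)}$\\
$p=\infty$, that is $\omega(y)=My$ & $MD$ & $(MD)^{2/3}$\\
\hline
\end{tabular}
\end{center}
Thus the curvature-free exponent of \cite{sw} is optimal up to order four, and can be improved at every higher order.
In Euclidean space, the last rate was obtained by Carmon et al.\ \cite{ball} through Monteiro--Svaiter momentum \cite{ms}; see also \cite{doikov}.
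Our method has no momentum.
Its analysis looks at one geodesic at a time, so it needs no bound on the curvature or the injectivity radius.

As in \cite{sw}, \emph{curvature-free} means that the manifold enters only through the regularity of $f$ and the radius $D$.
For a particular objective, the modulus may itself depend on the geometry.
On a fixed manifold, faster rates than ours can hold as $\eps\to0$ \cite{ms,han}.

\subsection{Background}

\paragraph{Manifolds and functions}
Manifolds are connected and finite-dimensional.
We write $d$ for the distance, $B(x,r)$ for an open ball, $\Exp$ for the exponential map, and $D_t$ for the covariant derivative along a curve.
If $\Hess f\succeq0$ on a set, then $f$ is convex along each geodesic contained in that set.
We use the standard facts about these objects found in \cite{boumal}.

\paragraph{Moduli}
A \emph{modulus} is a continuous, nondecreasing, concave function $\omega:[0,\infty)\to[0,\infty)$.
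The ratio $\omega(y)/y$ is then nonincreasing, and
\begin{equation}\label{eq:affine}
\omega(y')\le\frac{\omega(y)}{y}\,(y+y')\qquad\text{for all }y>0,\ y'\ge0.
\end{equation}
In particular, $\Omega_\eps(z)$ and $\calN(\eps)$ are nonincreasing in $\eps$.

\section{An energy based analysis of Newton-type descent methods}\label{sec:descent}

We begin with the function classes and the rates that ordinary descent gives for them.

\begin{definition}[$\omega$-regular functions]
Let $f$ be $C^3$ with $\Hess f\succeq0$ near a set $A$.
We call $f$ \emph{$\omega$-regular on $A$} if \eqref{eq:reg} holds for every unit-speed geodesic $\gamma$ and every $t$ with $\gamma(t)\in A$.
We call it \emph{weakly $\omega$-regular on $A$} if $|(f\circ\gamma)'''(t)|\le\omega((f\circ\gamma)''(t))$ for the same $\gamma$ and $t$.
\end{definition}

The weak condition bounds only the component of $D_t^2\grad f$ along $\gamma'$, so it follows from \eqref{eq:reg}.
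We use the following assumptions throughout.
\begin{enumerate}[label=$(\mathbf{A}_{\arabic*})$]
\item\label{a1} $\calM$ is complete. On $U=B(x^\star,2D)$ the function $f$ is $C^3$, has $\Hess f\succeq0$, and is minimised at $x^\star$.
\item\label{a2} The initialisation $x_0$ lies in $U$, and every point of $A=\{x\in U:f(x)\le f(x_0)\}$ is within distance $D$ of $x^\star$.
\end{enumerate}
The algorithms are given $\omega$ and $D$.
Convexity along a minimising geodesic to $x^\star$ shows that
\begin{equation}\label{eq:gap}
f(x)-f(x^\star)\le D\|\grad f(x)\|\qquad(x\in A).
\end{equation}
For a target accuracy $\eps$, let $J$ be the least nonnegative integer with $D\|\grad f(x_0)\|\le2^J\eps$.

For $p\in[3,\infty]$, the \emph{modulus of order $p$} is $\omega(y)=My^\nu$, where $M>0$ and $\nu=(p-3)/(p-2)\in[0,1]$.
The next proposition explains the name.

\begin{proposition}[Regularised Newton is a $p$-forward descent method]\label{prop:pdescent}
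Assume \ref{a1} and \ref{a2}, and let $f$ be $\omega$-regular on $A$ for the modulus of order $p$.
Let $x\in A$, $g=\grad f(x)\ne0$ and $H=\Hess f(x)$, and let $\lambda>0$ solve $\lambda^{3-2\nu}=25M^2\langle g,(H+\lambda I)^{-1}g\rangle$.
Then $x^+=\Exp_x(-(H+\lambda I)^{-1}g)$ lies in $A$, and
\[
f(x^+)\le f(x)-\frac{1}{100M^2}\bigl(M\|\grad f(x^+)\|\bigr)^{p/(p-1)}.
\]
\end{proposition}

For a general modulus, our benchmark for unaccelerated methods is
\[
\calN_0(\eps)=\min\{z\ge1:\ \Omega_\eps(z)\le z^2\}.
\]
Taking $z=\calN_0(\eps)$ in \eqref{eq:N} shows that $\calN\le\calN_0$.
The following guarantee adapts the box-constrained Newton analysis of \cite{cmtv,aglow}, which treats linear moduli.

\begin{proposition}[Descent rate]\label{prop:weak}
Assume \ref{a1} and \ref{a2}, and let $f$ be weakly $\omega$-regular on $A$.
A trust-region Newton method finds $x\in A$ with $f(x)-f(x^\star)\le\eps$ in at most $9\sum_{j=0}^{J-1}\calN_0(2^j\eps)$ steps.
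\end{proposition}

To go faster, we also count a decrease of the gradient norm as progress.

\begin{definition}[$(N,\theta)$-descent step]
Let $N\ge1$ and $1/N\le\theta\le1$.
A step from $x\in A$ to $x^+\in A$, with gradients $g$ and $g^+$, is an \emph{$(N,\theta)$-descent step} if $f(x^+)\le f(x)$ and at least one of the following holds:
\begin{subequations}
\begin{align}
&\|g^+\|^2\le(1-\theta/2)\|g\|^2,\label{eq:G}\\
&\|g^+\|^2\le(1+\theta/2)\|g\|^2\quad\text{and}\quad f(x^+)\le f(x)-\frac{D\|g\|}{64N}.\label{eq:F}
\end{align}
\end{subequations}
\end{definition}

\begin{proposition}[Rate for $(N,\theta)$-descent steps]\label{prop:energy}
Assume \ref{a1} and \ref{a2}.
Starting from a point of $A$ with $D\|\grad f\|\le2\eps$, any sequence of $(N,\theta)$-descent steps reaches a point with $D\|\grad f\|\le\eps$ within $260N$ steps.
\end{proposition}

The proof shows that each step removes at least one unit from the energy
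\begin{equation}\label{eq:energy}
E(x)=\frac{128N}{\eps}\bigl(f(x)-f(x^\star)\bigr)+\frac{2}{\theta}\log\frac{D^2\|\grad f(x)\|^2}{\eps^2}.
\end{equation}

\subsection*{Examples of $\omega$-regular functions}

\begin{enumerate}
\item A $g$-convex $C^3$ function with $M$-Lipschitz Hessian is regular of order $3$.
This is the setting of cubic-regularised Newton in \cite{sw}.

\item In $\mathbb{R}^n$, condition \eqref{eq:reg} reads $|\nabla^3f[v,v,w]|\le\omega(\nabla^2f[v,v])$ for unit vectors $v,w$.
Order $\infty$ is therefore quasi-self-concordance \cite{bach,std}.
For $3<p<\infty$, H\"older's inequality shows that the regression loss $\sum_i|\langle a_i,x\rangle-b_i|^p$ has order $p$.

\item On a Hadamard manifold and for $3<p<\infty$, the centre-of-mass objective $\frac1m\sum_{i=1}^m d(x,a_i)^p$ has order $p$ on bounded sets.
Indeed, with $r=d(\cdot,a_i)$, the third derivative of $r^p$ is $O(r^{p-3})$ on such sets and $\Hess r^p\succeq pr^{p-2}I$.
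Averaging preserves \eqref{eq:reg} because $\omega$ is concave.

\item Softmax smoothing of squared distances gives functions of order $\infty$; see Corollary~\ref{cor:ball}.
\end{enumerate}

\section{Accelerating Newton's method without curvature}\label{sec:acc}

The algorithm runs in stages.
In the stage with target $\eps$, let $z$ attain the minimum in \eqref{eq:N}, and put
\[
N=4\calN(\eps),\qquad\theta=z/N,\qquad\ell=D/N.
\]
While the gradient $g=\grad f(x)$ satisfies $D\|g\|>\eps$, we perform the update
\begin{equation}\label{eq:alg}
\left\{
\begin{aligned}
&\lambda=\|g\|/\ell,\qquad\bar\eta=\theta\ell\|g\|,\\
&s=-(\Hess f(x)+\lambda I)^{-1}g,\\
&x^+=\Exp_x(ts).
\end{aligned}
\right.
\end{equation}
To choose $t$, let $\phi(t)=f(\Exp_x(ts))$ and $\eta(t)=\phi'(t)-\phi'(0)$.
If $\eta(1)\le\bar\eta$, we take $t=1$.
Otherwise we bisect $[0,1]$ until $\bar\eta/2\le\eta(t)\le\bar\eta$.
The complete algorithm runs the stages with targets $2^{J-1}\eps,\dots,2\eps,\eps$.

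\begin{theorem}[Curvature-free acceleration]\label{thm:upper}
Assume \ref{a1} and \ref{a2}, and let $f$ be $\omega$-regular on $A$.
Every update \eqref{eq:alg} is an $(N,\theta)$-descent step for the parameters of its stage.
The algorithm returns $x\in A$ with $f(x)-f(x^\star)\le D\|\grad f(x)\|\le\eps$ after at most
\[
1040\sum_{j=0}^{J-1}\calN(2^j\eps)\ \le\ 1040\,J\,\calN(\eps)
\]
updates.
Each update uses one Hessian, one linear solve, and at most $\log_2(64\calN(\eps))$ new gradients.
\end{theorem}

\paragraph{Remark}
Regularising Newton's method by the gradient norm is a known device \cite{mish,dn,doikov}.
The gain here comes from a step that is longer than the scale on which the Hessian is stable.
Along the step, the squared gradient norm falls by $2\lambda\eta$, up to the square of the Taylor error (Lemma~\ref{lem:step}).
This is a Newton analogue of the monotonicity of gradient norms along proximal iterations \cite{guler}.
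Condition \eqref{eq:reg} bounds the Taylor error in terms of the same $\eta$.
For the modulus of order $p$, a gain proportional to $\eta$ therefore competes with a loss proportional to $\eta^{2\nu}$.
Keeping $\eta$ small helps exactly when $\nu>1/2$, that is, when $p>4$.

\begin{corollary}[Explicit rates]\label{cor:rates}
Under the assumptions of Theorem~\ref{thm:upper}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item For the modulus of order $p<\infty$, let $\beta=\max\{p-1,\tfrac32(p-2)\}$ and suppose that $Q=M^{p-2}D^p/\eps\ge1$.
Then $\calN_0=Q^{1/(p-1)}$ and $\calN=Q^{1/\beta}$, and the algorithm uses $O(pQ^{1/\beta}+J)$ updates.
\item For $\omega(y)=My$ with $MD\ge1$, we have $\calN_0=MD$ and $\calN=(MD)^{2/3}$.
\item For $\omega(y)=L+My$, we have, up to absolute constants,
\[
\calN\asymp1+\Bigl(\frac{LD^3}{\eps}\Bigr)^{1/2}+\Bigl(\frac{LMD^4}{\eps}\Bigr)^{1/3}+(MD)^{2/3}.
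\]
\end{enumerate}
\end{corollary}

The class in (iii) contains sums of a function of order $3$ and a function of order $\infty$.
We also record a consequence of (ii) for a standard geometric problem.

\begin{corollary}[Minimum enclosing ball]\label{cor:ball}
Let $a_1,\dots,a_m$, $m\ge2$, be positive definite matrices with the affine-invariant metric, and let $r=\max_id(a_1,a_i)>0$.
For $\delta\in(0,1]$, an enclosing ball with at most $1+\delta$ times the optimal radius can be found with
\[
O\Bigl(\bigl[1+r+(\delta^{-1}\log m)^{2/3}\bigr]\log(2/\delta)\Bigr)
\]
updates \eqref{eq:alg}, independently of the size of the matrices.
\end{corollary}

The interior-point method of \cite{hnw} needs a number of Newton steps that is logarithmic in $1/\delta$ but polynomial in $m$, so the two results suit different regimes.

\subsection{Optimality of the curvature-free rates}

The lower bound allows queries anywhere on the manifold, randomisation, and an oracle that returns the germ of $f$ at the query point.
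In particular, it covers methods that use derivatives of all orders.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $C>1$ with the following property.
Let $\omega$ be a modulus, and let $D,\eps>0$ satisfy $\calN=\calN(\eps)\ge C$.
There are a hyperbolic plane of curvature $-\Theta(\calN^2/D^2)$, a point $x_0$, and a distribution over smooth strongly $g$-convex functions $f$ such that:
\begin{enumerate}[label=(\roman*)]
\item each $f$ satisfies \ref{a1} and \ref{a2} with $J=5$, and is $\omega$-regular on $U$;
\item any randomised algorithm making at most $\calN/(C\log\calN)$ queries returns a point with $f(x)-f(x^\star)>\eps$ with probability at least $1/2$.
\end{enumerate}
The statement also holds with $\calN_0$ in place of $\calN$ and weak $\omega$-regularity in place of $\omega$-regularity.
\end{theorem}

\paragraph{Remark}
Theorems~\ref{thm:upper} and~\ref{thm:lower} match up to the factor $J$ and logarithms of $\calN$.
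Likewise, Proposition~\ref{prop:weak} is optimal for weakly regular functions, whatever the modulus.
Control of the whole vector in \eqref{eq:reg} is therefore needed for acceleration.
For linear moduli, weak regularity is the robustness condition used for operator and tensor scaling \cite{aglow,bfgoww}.
Under that condition alone, the linear dependence on the radius in those works can be improved by at most a logarithm, uniformly over manifolds.

\paragraph{Remark}
Hiding the minimiser of a perturbed squared distance is the idea of \cite{hm,cb22}, which Han \cite{han} extended to higher-order oracles.
For a constant modulus and deterministic algorithms, Theorem~\ref{thm:lower} is essentially the second-order case of \cite[Theorem 3.6]{han}.
The additional ingredient is that the hyperbolic squared distance satisfies \eqref{eq:reg} with a square-root modulus (Lemma~\ref{lem:dist}).
This is the same modulus at which the gain and loss in our algorithm balance.

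\section{Conclusion}

For $\omega$-regular $g$-convex functions with a bounded initial sublevel set, we found the optimal curvature-free complexity up to logarithms.
Among the moduli of order $p$, it is polynomially smaller than the descent complexity exactly when $p>4$.
We leave two questions open.
The first is to determine the logarithmic factors.
The second is whether the same rates hold when \eqref{eq:reg} is replaced by $|(\nabla_w\Hess f)(v,v)|\le\omega(\Hess f(v,v))$ for unit vectors $v,w$.
The two conditions agree in Euclidean space but differ by a curvature term in general, and our upper bound does not cover the second.

\appendix

\section{Further notation}

Fix $x\in A$ with $g=\grad f(x)\ne0$, and let $H=\Hess f(x)$ and $\lambda>0$.
Put
\[
s=-(H+\lambda I)^{-1}g,\qquad b=-\langle g,s\rangle=\langle Hs,s\rangle+\lambda\|s\|^2>0.
\]
Let $\gamma(t)=\Exp_x(ts)$ and $\phi=f\circ\gamma$.
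Let $G(t)\in T_x\calM$ be the parallel transport of $\grad f(\gamma(t))$ back along $\gamma$, so that $G(0)=g$ and $G'(0)=Hs$.
The Taylor error and the increase in slope are
\[
e(t)=G(t)-g-tHs,\qquad\eta(t)=\phi'(t)+b=\langle G(t)-g,s\rangle.
\]
Note that $G(1)=-\lambda s+e(1)$.

Regularity is assumed only on $A$, so we use the following \emph{continuation argument}.
Consider a geodesic from $x\in A$ with $\phi'(0)<0$.
Suppose that $\phi(t)<\phi(0)$ for every $t\in(0,\bar t\,]$ such that $\gamma([0,t])\subset A$.
Then $\gamma([0,\bar t\,])\subset A$.
Indeed, $A$ is closed, so there is a largest $t\le\bar t$ with $\gamma([0,t])\subset A$.
This $t$ is positive and $\gamma(t)$ is interior to $A$, which forces $t=\bar t$.

\section{Proofs for Section~\ref{sec:descent}}

\begin{proof}[Proof of Proposition~\ref{prop:pdescent}]
The equation for $\lambda$ has a unique solution, since its left side increases from $0$ to $\infty$ and its right side is positive and decreasing.
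It can be written as $\omega(\lambda)/\lambda=\frac15\sqrt{\lambda/b}$.
Apply Lemma~\ref{lem:step} with $y=\lambda$.
Since $\lambda\|s\|^2\le b$,
\[
K(t)\le\tfrac15\sqrt{\lambda/b}\,(b+\eta(t)),\qquad K(t)\|s\|\le\tfrac15(b+\eta(t)).
\]
Part (iii) of the lemma and continuation give $x^+\in A$, $\eta(1)\le\frac32b$ and $f(x)-f(x^+)\ge b/4$.
Hence
\[
\|\grad f(x^+)\|\le\lambda\|s\|+K(1)\le\tfrac32\sqrt{\lambda b}\le\lambda^{2-\nu}/M.
\]
The claim follows because $b/4=\lambda^{3-2\nu}/(100M^2)$ and $(3-2\nu)/(2-\nu)=p/(p-1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
By \eqref{eq:gap}, it suffices to reduce the optimality gap from $2\eps$ to $\eps$ in $9z$ steps, where $z=\calN_0(\eps)$.
Put $y=z\eps/D^2$, so that $\omega(y)/y=\Omega_\eps(z)/(zD)\le z/D$.
By \eqref{eq:affine}, unit-speed geodesics in $A$ satisfy $|\phi'''|\le(z/D)(\phi''+y)$.
Thus $\phi''+y$ changes by a factor of at most $2$ over a length $D/(2z)$.

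Write $q(v)=\langle(H+yI)v,v\rangle$.
If $\|v\|\le D/(2z)$ and $\Exp_x(tv)\in A$ for $t\in[0,1]$, integration gives
\begin{equation}\label{eq:sandwich}
\tfrac14q(v)-\tfrac y2\|v\|^2\le f(\Exp_xv)-f(x)-\langle g,v\rangle\le q(v).
\end{equation}
The method moves to $x^+=\Exp_xv$, where $v$ minimises $m(v)=\langle g,v\rangle+q(v)$ over $\|v\|\le D/(2z)$.
If $g\ne0$, then $m(tv)\le tm(v)<0$ for $t\in(0,1]$.
Continuation therefore gives $x^+\in A$ and $f(x^+)\le f(x)+m(v)$.

Suppose that $\Delta=f(x)-f(x^\star)>\eps$.
Let $v^\star$ be the step that covers a fraction $1/(2z)$ of a minimising geodesic from $x$ to $x^\star$.
This geodesic lies in $A$.
Convexity and the lower bound in \eqref{eq:sandwich} give
\[
4m(v^\star/4)=\langle g,v^\star\rangle+\tfrac14q(v^\star)\le-\frac{\Delta}{2z}+\frac{\eps}{8z}\le-\frac{3\Delta}{8z}.
\]
The gap is thus multiplied by at most $1-3/(32z)$, and $\lceil8z\rceil\le9z$ such steps halve it.
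\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:energy}]
By \eqref{eq:gap} and $\theta\ge1/N$, the initial energy \eqref{eq:energy} is at most $256N+2N\log4\le259N$.
Consider a step between points with $D\|\grad f\|>\eps$.
Under \eqref{eq:G}, the first term of $E$ does not increase and the second decreases by at least $1$.
Under \eqref{eq:F}, the first term decreases by at least $2$ and the second increases by at most $1$.
Since $E>0$ at all such points, the target is reached within $259N+1$ steps.
\end{proof}

\section{Proofs for Section~\ref{sec:acc}}

\subsection{Guarantees for the algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider an update in the stage with target $\eps$, and write $\sigma=\|g\|>\eps/D$.
We have
\[
1/N\le\theta\le1/4,\qquad\|s\|\le\ell\le D/4,\qquad\bar\eta=\theta\lambda\ell^2,\qquad\lambda\bar\eta=\theta\sigma^2.
\]
In particular $\gamma([0,1])\subset U$, so $\eta$ is nondecreasing on $[0,1]$.
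Let $\bar t$ be the largest $t\le1$ with $\eta(t)\le\bar\eta$.

We apply Lemma~\ref{lem:step} with $y=\theta\lambda=z\sigma/D\ge z\eps/D^2$.
The choice of $z$ and $N$ gives $\Omega_\eps(z)\le\frac18\sqrt{zN^3}$, and hence
\begin{equation}\label{eq:slope}
\frac{\omega(y)}{y}\le\frac{\Omega_\eps(z)}{zD}\le\frac{1}{8\sqrt\theta\,\ell}.
\end{equation}
Since $y\|s\|^2\le\bar\eta$, it follows that
\begin{equation}\label{eq:K}
K(t)\le\frac{2\bar\eta}{8\sqrt\theta\,\ell}=\frac{\sqrt\theta\,\sigma}{4}\qquad(0\le t\le\bar t).
\end{equation}

\emph{The function decreases.}
We claim that $\gamma([0,\bar t\,])\subset A$ and
\begin{equation}\label{eq:dec}
\phi(t)\le\phi(0)-tb/4\qquad(0\le t\le\bar t).
\end{equation}
If $b\ge2\bar\eta$, this follows from $\phi'=-b+\eta\le-b/2$.
If $b<2\bar\eta$, then $\|s\|^2\le b/\lambda<2\theta\ell^2$.
Together with \eqref{eq:slope} and $y\|s\|^2\le b$, this gives
\[
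K(t)\|s\|\le\tfrac{\sqrt2}{8}(b+\eta(t))\le\tfrac15(b+\eta(t)).
\]
Lemma~\ref{lem:step}(iii) and continuation then prove the claim.

\emph{The update is an $(N,\theta)$-descent step.}
By \eqref{eq:K} and parts (i) and (ii) of Lemma~\ref{lem:step},
\begin{equation}\label{eq:grad}
\|G(t)\|^2\le\sigma^2-2\lambda\eta(t)+\theta\sigma^2/16\qquad(0<t\le\bar t).
\end{equation}
There are three cases.
\begin{itemize}
\item If bisection is used, then $2\lambda\eta(t)\ge\theta\sigma^2$, and \eqref{eq:grad} gives \eqref{eq:G}.
\item If $t=1$ and $\lambda\|s\|\le\sigma/4$, then $\|G(1)\|\le\lambda\|s\|+K(1)\le\sigma/2$, which also gives \eqref{eq:G}.
\item If $t=1$ and $\lambda\|s\|>\sigma/4$, then $b\ge\lambda\|s\|^2>\sigma\ell/16$. Now \eqref{eq:dec} and \eqref{eq:grad} give \eqref{eq:F}.
\end{itemize}

\emph{The bisection is short.}
On $[0,\bar t\,]$ we have
\[
\phi''(t)=\langle G'(t),s\rangle\le b+K(t)\|s\|\le2\sigma\ell=2\bar\eta/\theta.
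\]
If $\eta(1)>\bar\eta$, the acceptable values of $t$ therefore form an interval of length at least $\theta/4$.
Each rejected midpoint halves a bracket containing this interval, so at most $\log_2(4/\theta)$ midpoints are rejected.
Including $t=1$ and the accepted point, at most $\log_2(16N)$ gradients are used.

Finally, Proposition~\ref{prop:energy} bounds the stage with target $2^j\eps$ by $1040\,\calN(2^j\eps)$ updates.
Summing over the stages, and using \eqref{eq:gap} and the monotonicity of $\calN$, completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
For $\omega(y)=My^\nu$ we have $\Omega_\eps(z)=Pz^\nu$ with $P=MD^{3-2\nu}\eps^{\nu-1}$.
Here $P=Q^{1/(p-2)}$ if $p<\infty$, and $P=MD$ if $p=\infty$.
For $P\ge1$ this gives $\calN_0=P^{1/(2-\nu)}$ and
\[
\calN=\min_{z\ge1}\max\{z,\ P^{2/3}z^{(2\nu-1)/3}\}.
\]
If $\nu\ge1/2$, both entries are nondecreasing, and the minimum is $P^{2/3}$, attained at $z=1$.
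If $\nu<1/2$, the minimum is attained where the entries are equal, and is $P^{1/(2-\nu)}$.
Since $2-\nu=(p-1)/(p-2)$, these are the stated values.
For (i), we also use $\sum_{j<J}\max\{1,(Q/2^j)^{1/\beta}\}\le J+2\beta Q^{1/\beta}$.

For (iii), $\Omega_\eps(z)=X+Yz$ with $X=LD^3/\eps$ and $Y=MD$.
For $z\ge1$ we have $\Omega_\eps(z)^2/z\ge\max\{X^2/z,XY,Y^2\}$ and $\max\{z,(X^2/z)^{1/3}\}\ge X^{1/2}$.
This gives the lower estimate.
For the upper estimate, take $z=\max\{1,\min\{X^{1/2},X/Y\}\}$, reading $X/0$ as $\infty$.
Then $X^2/z\le\max\{X^{3/2},XY\}$ and $Y^2z\le\max\{Y^2,XY\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ball}]
Let $F_i=\frac12d(\cdot,a_i)^2$, $\eps=\delta r^2/8$ and $\tau=\eps/\log m$.
Set $f=\tau\log\sum_ie^{F_i/\tau}$, so that $\max_iF_i\le f\le\max_iF_i+\eps$.
The optimal radius $r_\star$ is at least $r/2$.
An $\eps$-minimiser of $f$ therefore has $\max_iF_i\le\frac12r_\star^2+2\eps\le\frac12(1+\delta)^2r_\star^2$.

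Start at $x_0=a_1$.
On $A$ we have $\|\grad F_i\|=d(\cdot,a_i)\le2r$, so we may take $D=4r$, and then $J=O(\log(2/\delta))$.
The sectional curvatures lie in $[-1,0]$, so $\Hess F_i\preceq ZI$ on $A$ with $Z=1+2r$.
Hirai, Nieuwboer and Walter \cite{hnw} prove that the squared distance on this manifold is self-concordant: for an absolute constant $C$,
\[
|\nabla^3F_i(u,v,w)|\le C\bigl(\Hess F_i(u,u)\,\Hess F_i(v,v)\,\Hess F_i(w,w)\bigr)^{1/2}.
\]
Let primes denote derivatives along a unit-speed geodesic, and put $g_i=\grad F_i$.
Then $\|g_i'\|^2\le ZF_i''$ and $\|g_i''\|\le C\sqrt Z\,F_i''$ on $A$.

Put $\pi_i=e^{(F_i-f)/\tau}$ and $\Delta_i=F_i'-f'$.
Differentiation gives
\[
f''=\sum_i\pi_iF_i''+\frac1\tau\sum_i\pi_i\Delta_i^2,\qquad
\pi_i'=\frac{\pi_i\Delta_i}{\tau},\qquad
\pi_i''=\pi_i\Bigl(\frac{\Delta_i^2}{\tau^2}+\frac{F_i''-f''}{\tau}\Bigr).
\]
Hence $\sum_i|\pi_i''|\le2f''/\tau$, and Cauchy--Schwarz gives $2\sum_i|\pi_i'|\|g_i'\|\le\sqrt{Z/\tau}\,f''$.
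Since $\grad f=\sum_i\pi_ig_i$, the function $f$ has order $\infty$ on $A$ with
\[
M=C\sqrt Z+\sqrt{Z/\tau}+4r/\tau.
\]
Thus $MD=O(Z^{3/2}+\delta^{-1}\log m)$, and Theorem~\ref{thm:upper} and Corollary~\ref{cor:rates}(ii) give the result.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first work in the half-plane $\{(u,h):h>0\}$ with metric $(du^2+dh^2)/h^2$ and $x_0=(0,1)$.
Let $T$ exceed a sufficiently large absolute constant.
In this proof, $C$ denotes absolute constants that may change from line to line.

\emph{Step 1: construction.}
Set $q=T^{-2}$, $\rho_j=q^{2j}$ and $m=\lfloor T/(8\log T)\rfloor$.
Let $\xi_1,\dots,\xi_m$ be independent and uniform on $[0,1]$, and define
\[
c_0=0,\qquad c_{j+1}=c_j+q\rho_j\xi_{j+1}.
\]
For $c\in[0,1]$, put
\[
a_c=(c,e^{-T}),\qquad F_c=\tfrac12d(\cdot,a_c)^2,\qquad R_c(u,h)=\sqrt{(u-c)^2+h^2}.
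\]
Note that $d(x_0,a_c)\le T+1$.
Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$.
Let
\[
\chi_j=\chi(R_{c_j}/\rho_j),\qquad S_j=\{R_{c_j}\le\rho_j\},\qquad
\tilde f_k=F_{c_0}+\sum_{j<k}\chi_j\,(F_{c_{j+1}}-F_{c_j}).
\]
Since $q+q^2<\frac12$, we have $S_{j+1}\subset\{R_{c_j}<\rho_j/2\}$.
So for $j<m$, near the half-annulus $V_j=\{\rho_j/2\le R_{c_j}\le\rho_j\}$,
\[
\tilde f_m=F_{c_j}+W_j,\qquad W_j=\chi_j\,(F_{c_{j+1}}-F_{c_j}).
\]
Away from these half-annuli, $\tilde f_m$ locally equals one of the $F_{c_j}$.
In particular, $0\le\tilde f_m\le\frac12(d(\cdot,x_0)+T+1)^2$.

To control distant points, put $P=10(d(\cdot,x_0)^2-49T^2)$.
Fix a smooth convex function $\Psi$ with $\Psi(t)=0$ for $t\le-1$ and $\Psi(t)=t$ for $t\ge1$.
Define
\[
f_k=\tilde f_k+\Psi(P-\tilde f_k),\qquad f=f_m.
\]
Then $f=\tilde f_m$ on $B(x_0,6T)$ and $f=P$ outside $B(x_0,8T)$.

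\emph{Step 2: the perturbations are small.}
We claim that
\begin{equation}\label{eq:pert}
\|\nabla^2W_j\|,\ \|\nabla^3W_j\|\le CTq\le\tfrac12\qquad\text{on }V_j\cap B(x_0,8T).
\end{equation}
Write $\partial^i$ for Euclidean derivatives of order $i$ in $(u,h)$.
Horizontal translations and dilations are isometries, so every smooth $W$ satisfies $\|\nabla^kW\|\le C\sum_{i\le k}h^i|\partial^iW|$ for $k\le3$.
Also $h^i|\partial^i\chi_j|\le C$ on $V_j$ for $i\le3$, because $h\le\rho_j$ there.

The distance formula in the half-plane gives $F_c=\Theta(\Lambda_c)$, where
\[
\Lambda_c=\log(2\cosh d(\cdot,a_c))=\log(R_c^2+e^{-2T})-\log h+T,
\qquad
\Theta(t)=\tfrac12\operatorname{arccosh}(e^t/2)^2.
\]
The function $\Theta$ is smooth on $[\log2,\infty)$, and its first four derivatives are $O(1+t)$.
Derivatives of order $i\ge1$ of $\log(R_c^2+e^{-2T})$ in $(u,h,c)$ are $O(R_c^{-i})$.
Since $h\le R_c$, we obtain
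\[
h^i|\partial^i\Lambda_c|\le C\quad(1\le i\le3),\qquad
h^i|\partial^i\partial_c\Lambda_c|\le C/R_c\quad(0\le i\le3).
\]
On $V_j\cap B(x_0,8T)$, for $c\in[c_j,c_{j+1}]$, we have $R_c\ge\rho_j/4$ and $\Lambda_c\le CT$.
The chain rule then gives $h^i|\partial^i\partial_cF_c|\le CT/\rho_j$ for $i\le3$.
Integrating in $c$ over an interval of length at most $q\rho_j$, and applying the product rule, proves \eqref{eq:pert}.

\emph{Step 3: convexity and regularity.}
By \eqref{eq:pert} and $\Hess F_c\succeq I$, we have $\Hess\tilde f_m\succeq\frac12I$ on $B(x_0,8T)$.
Moreover, $0\le\Psi'\le1$ and
\[
\Hess f\succeq(1-\Psi')\Hess\tilde f_m+\Psi'\Hess P.
\]
So $f$ is $\frac12$-strongly $g$-convex on the whole plane.

Since $\rho_m\ge e^{-T/2}$, the point $x^\star=a_{c_m}$ lies in $S_m$, and $f=F_{c_m}$ near it.
It is therefore the minimiser, and $f(x^\star)=0$.
All cutoffs vanish to infinite order at $x_0$, so $f(x_0)=T^2/2$ and $\|\grad f(x_0)\|=T$.
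Set
\[
D=2T,\qquad\eps=T^2/16.
\]
Strong convexity gives $f\ge\frac14d(\cdot,x^\star)^2$.
Hence \ref{a1} and \ref{a2} hold, with $J=5$ and $U\subset B(x_0,6T)$.

On $U$, all distances to the points $a_c$ are at most $10T$.
Lemma~\ref{lem:dist} and \eqref{eq:pert} show that, along unit-speed geodesics in $U$, the function $\phi=f\circ\gamma$ satisfies
\begin{equation}\label{eq:hard}
\tfrac12\le\phi''\le17T,\qquad\|D_t^2\grad f\|\le25\sqrt{T\phi''},\qquad|\phi'''|\le7\phi''.
\end{equation}

\emph{Step 4: the minimiser is hidden.}
The function $\log R_c$ is $1$-Lipschitz for the hyperbolic metric.
Thus $x\notin S_m$ implies $d(x,x^\star)>\log\rho_m+T\ge T/2$, and so $f(x)>\eps$.
Outside the closed set $S_j$, the germ of $f$ equals that of $f_j$, which depends only on $\xi_1,\dots,\xi_j$.

Fix the algorithm's random seed, and regard its output as one more query.
Let $y_1,\dots,y_m$ be its queries in a simulated run in which $y_j$ is answered with the germ of $f_j$.
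If the algorithm stops or is undefined on such a transcript, let its remaining queries be $x_0$.
Then $y_j$ depends only on $\xi_1,\dots,\xi_{j-1}$.
Given these variables, $c_j$ is uniform on an interval of length $q\rho_{j-1}$, so
\[
\Pr(y_j\in S_j)\le\frac{2\rho_j}{q\rho_{j-1}}=2q.
\]
With probability at least $1-2qm\ge\frac12$, none of these events occurs.
In that case, by induction, the simulated run is the actual run on $f$, and no $y_j$ lies in $S_m\subset S_j$.
Averaging over the seed, every algorithm with at most $m-1$ queries fails with probability at least $\frac12$.

\emph{Step 5: matching the modulus.}
Let $\omega,D,\eps$ now be the given data, and choose $T=\calN/1100$.
Multiply the metric and the function by constants so that the radius and accuracy of Step~3 become the given $D$ and $\eps$.
The curvature becomes $-(2T/D)^2$.
The quantities $z=D^2\phi''/\eps$ and $(D^3/\eps)\|D_t^2\grad f\|$ are unchanged by this scaling.
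Before scaling, $D^2/\eps=64$ and $D^3/\eps=128T$, so \eqref{eq:hard} gives
\[
32\le z\le1088T<\calN,\qquad\frac{D^3}{\eps}\|D_t^2\grad f\|\le400\sqrt{T^3z}\le\sqrt{\calN^3z}.
\]
For $1\le z<\calN$, definition \eqref{eq:N} forces $\Omega_\eps(z)\ge\sqrt{\calN^3z}$.
Hence $\|D_t^2\grad f\|\le\omega(\phi'')$ on $U$.
Since $m-1\ge\calN/(C\log\calN)$, this proves the first statement.

For the second statement, choose $T=\calN_0/1100$.
As $\calN_0>1$, we have $\Omega_\eps(\calN_0)=\calN_0^2$.
Since $\Omega_\eps(z)/z$ is nonincreasing, $\Omega_\eps(z)\ge\calN_0z$ for $z\le\calN_0$.
The last bound in \eqref{eq:hard} gives $(D^3/\eps)|\phi'''|\le14Tz\le\Omega_\eps(z)$, which is weak $\omega$-regularity.
\end{proof}

\section{Auxiliary lemmas}

\begin{lemma}[Estimates along a regularised Newton step]\label{lem:step}
Use the notation of Appendix A, and let $f$ be $\omega$-regular on $A$.
Fix $y>0$ and put
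\[
K(t)=\frac{\omega(y)}{y}\bigl(y\|s\|^2+\eta(t)\bigr).
\]
If $0<t\le1$ and $\gamma([0,t])\subset A$, then:
\begin{enumerate}[label=(\roman*)]
\item $\|G(t)\|^2\le\|g\|^2-2\lambda\eta(t)+\|e(t)\|^2/t$;
\item $\|G'(t)-Hs\|\le K(t)$ and $\|e(t)\|\le tK(t)$;
\item if $K\|s\|\le(b+\eta)/5$ on $[0,t]$, then $\eta(t)\le\frac32tb$ and $\phi(t)\le\phi(0)-tb/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $v=G(t)-g$.
Since $g=-\lambda s-Hs$ and $\langle s,v\rangle=\eta(t)$,
\[
\|G(t)\|^2-\|g\|^2=-2\lambda\eta(t)-2\langle Hs,v\rangle+\|v\|^2.
\]
As $t\le1$, the last two terms add up to at most
\[
t\|Hs\|^2-2\langle Hs,v\rangle+\|v\|^2/t=\|e(t)\|^2/t.
\]

(ii) The geodesic has speed $\|s\|$, so \eqref{eq:reg} and \eqref{eq:affine} give
\[
\|G''\|\le\|s\|^2\,\omega\bigl(\phi''/\|s\|^2\bigr)\le\frac{\omega(y)}{y}\bigl(y\|s\|^2+\phi''\bigr).
\]
One integration gives the first bound.
A second gives the other, because $K$ is nondecreasing.

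(iii) For $\tau\le t$, part (ii) gives
\[
\eta(\tau)=\tau\langle Hs,s\rangle+\langle e(\tau),s\rangle\le\tau b+\tfrac{\tau}{5}(b+\eta(\tau)).
\]
Thus $\eta(\tau)\le\frac32\tau b$.
Integrating $\phi'=-b+\eta$ gives $\phi(t)-\phi(0)\le-tb+\frac34t^2b\le-tb/4$.
\end{proof}

\begin{lemma}[The hyperbolic squared distance]\label{lem:dist}
In the hyperbolic plane of curvature $-1$, let $F=\frac12d(\cdot,a)^2$.
Let $\gamma$ be a unit-speed geodesic, and put $\psi=F\circ\gamma$ and $r=d(\gamma,a)$.
Then
\[
1\le\psi''\le1+r,\qquad|\psi'''|\le3\psi'',\qquad\|D_t^2\grad F\|\le5\sqrt{(1+r)\psi''}.
\]
\end{lemma}

\begin{proof}
By continuity we may assume that $r>0$.
Let $n$ be a parallel unit normal along $\gamma$.
The Hessian of $\cosh d(\cdot,a)$ is a multiple of the metric, so $k=\langle\grad\cosh d(\cdot,a),n\rangle$ is constant along $\gamma$.
Put $\alpha=|k|/\sinh r$, so that $(r')^2=1-\alpha^2$ and $r''=\alpha^2\coth r$.

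Let $w=r\coth r-1$, and write $w_r$ for its derivative in $r$.
We have $0\le w\le r$, $0\le w_r\le1$ and $w\coth r\le1+w$.
Differentiating $\psi=r^2/2$ gives
\[
\psi''=1+w\alpha^2,\qquad\psi'''=\alpha^2(w_r-2w\coth r)\,r',
\]
which proves the first two claims.

Next, $\grad F=\psi'\gamma'+(kr/\sinh r)\,n$, and
\[
\Bigl|\Bigl(\frac{kr}{\sinh r}\Bigr)''\Bigr|
=\alpha\,\bigl|(w\coth r-w_r)(r')^2-\alpha^2w\coth r\bigr|\le\alpha(2+w).
\]
Since $\alpha^2(1+w)\le\psi''$, the right side is at most $2\sqrt{(1+r)\psi''}$.
Adding $|\psi'''|\le3\sqrt{(1+r)\psi''}$ proves the last claim.
\end{proof}

\end{document}
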